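# Nearly Tight Maximin Share Guarantees for Compact Bundles under Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of the vertices of a graph among agents with non-negative additive valuations. Every bundle has to be $(\alpha,\beta)$-compact, that is, it has to induce a subgraph covered by $\alpha$ balls of radius $\beta$. Items may be left unallocated. Madathil (2023) introduced this model together with a compact version of the maximin share. We determine how much of that share can always be guaranteed, up to a factor logarithmic in $\beta$.

For all $\alpha,\beta\ge 1$, every instance has an $(\alpha,\beta)$-compact allocation that gives each agent an $\Omega(1/\beta)$ fraction of her share. The fraction does not depend on $\alpha$, the graph or the number of agents. In some instances no compact allocation achieves more than $O(\log\beta/\beta)$. For fixed $\alpha$ and $\beta$, we achieve $\Omega(1/\beta^2)$ in expected polynomial time. Finally, for strongly compact bundles, where $\beta$ bounds pairwise distances, no positive fraction can be guaranteed once $\beta\ge2$, even for two agents.

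## 1 Introduction

Suppose that $n$ agents are to share the vertices of a graph, and that each of them wants items that lie close to one another. How much can we promise to all of them at once?

Bouveret et al. (2017) began the study of fair division of graphs by asking for connected bundles. A connected bundle, however, can be long and thin. Madathil (2023) therefore proposed *compact* bundles, in which every item can be reached from one of a few centres by a short path inside the bundle. A natural benchmark in this model is the compact maximin share. This is the value an agent can secure by proposing $n$ disjoint compact bundles and taking the worst one.

Madathil studied the problem of deciding whether every agent can receive this share. For positive radius, his algorithms for this problem are exponential in the number of agents, and they rely on bounded degree, bounded treewidth or planarity. Moreover, the answer can be no. On a complete graph every bundle has radius at most one, and maximin fair allocations need not exist in the unconstrained setting (Procaccia and Wang, 2014). So we would like a fraction of the share that is *always* available. As far as we know, no fraction independent of the size of the instance was known for general graphs, even for bundles of radius one.

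The obstacle is that compactness makes items complementary. Consider a star with a worthless centre and $k$ leaves of value 1, and allow one ball of radius one. An agent gets value 0 from the centre, value 1 from the set of leaves, and value $k$ from the two together. Losing one worthless vertex can thus cost her almost everything, and the guarantees known for subadditive valuations do not apply.

### 1.1 Our Contribution

We show that a constant fraction of the share is available on every graph whenever the radius is fixed. We also find the dependence of this fraction on the radius, up to a logarithmic factor.

**Compact sets: Definitions.** Let $G$ be a graph and $S\subseteq V(G)$. The set $S$ is *$(\alpha,\beta)$-compact* if it contains at most $\alpha$ vertices, called centres, such that every vertex of $S$ is within distance $\beta$ of a centre in $G[S]$. It is *strongly $(\alpha,\beta)$-compact* if it is a union of $\alpha$ sets, in each of which any two vertices are within distance $\beta$ in $G[S]$. The empty set has both properties. Both definitions are due to Madathil (2023).

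#### 1.1.1 Our Model

An instance consists of an $m$-vertex graph $G$, a set $N$ of $n$ agents, and an additive valuation $v_i:2^{V(G)}\to\mathbb Q_{\ge0}$ for each $i\in N$. An allocation $\pi$ assigns pairwise disjoint sets $\pi(i)\subseteq V(G)$ to the agents. It need not allocate every vertex. It is (strongly) compact if all its bundles are. The *share* of agent $i$ is

$$\mathtt{mms}_i=\max_{\pi}\ \min_{j\in N} v_i(\pi(j)),$$

where $\pi$ ranges over the $(\alpha,\beta)$-compact allocations. Her *strong share* $\mathtt{smms}_i$ is defined in the same way with strongly $(\alpha,\beta)$-compact allocations.

Let $\rho(\alpha,\beta)$ be the supremum of all $\rho$ such that every instance has an $(\alpha,\beta)$-compact allocation with $v_i(\pi(i))\ge\rho\cdot\mathtt{mms}_i$ for all $i$.

#### 1.1.2 Our Results

Our main result is that there are absolute constants $c_1,c_2>0$ with

$$\frac{c_1}{\beta}\ \le\ \rho(\alpha,\beta)\ \le\ \frac{c_2\log\beta}{\beta}\qquad\text{for all }\alpha\ge1\text{ and }\beta\ge2 .$$

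In more detail, we prove the following.

1. **Existence (Theorem 5.1).** The lower bound holds for all $\alpha,\beta\ge1$. The allocation satisfies exactly the compactness constraint that defines the shares.
2. **Impossibility (Theorem 4.1).** The upper bound holds already with $O(\beta)$ agents and two distinct valuations. In particular, no constant works for all radii.
3. **Computation (Theorem 6.1).** For fixed $\alpha,\beta\ge1$, a randomised algorithm achieves an $\Omega(1/\beta^2)$ fraction in expected polynomial time, on all graphs and for any number of agents.

The constants in our positive results are very small, and we have not tried to optimise them.

**Results for strongly compact variants.** For every $\alpha\ge1$ and $\beta\ge2$, no positive fraction of the strong share can be guaranteed, even for two agents (Theorem 4.4). The guarantee $\Omega(1/\beta)$ returns if the allocation may use distances up to $2\beta$ (Corollary 5.2).

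**Our techniques.** We cut each agent's maximin bundles into small pieces and choose one piece per agent at random. Two difficulties arise.

First, one piece may damage arbitrarily many others. We give each contested vertex to the agent who has the largest fraction of her piece's value depending on it. The damage between two pieces is then bounded by a symmetric quantity, which the local lemma can control.

Second, there may be only $n$ useful centres for $n$ agents. The chosen pieces must then form a perfect matching between agents and centres, with no room to spare. We let both the agents and the centres sample pieces, and we include the obstructions to a matching among the bad events of the local lemma.

### 1.2 Related Work

The maximin share is due to Budish (2011). With connected bundles, the full share is achievable on trees (Bouveret et al., 2017). Constant fractions have been obtained for cycles (Lonc and Truszczynski, 2018), for graphs without a large induced star (Lonc, 2023), and for block graphs, cacti and complete multipartite graphs (Blažej et al., 2025). These results do not control the radius of a bundle. Chen et al. (2026) pack subgraphs of bounded radius, with the objective of maximising the total weight covered.

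If every subset of a feasible bundle is feasible, half of the share is achievable (Hummel, 2024). This covers strong compactness with $\beta\le1$, so the condition $\beta\ge2$ in Theorem 4.4 is necessary. Feige and Fine (2026) and Neogi et al. (2026) obtained constant fractions for all subadditive valuations. As the star shows, compactness falls outside both settings.

Several of our tools have precedents. The local lemma was applied to max-min allocation by Feige (2008) and Haeupler et al. (2011). Bamas et al. (2020) applied it to configurations of different sizes and bounded the overlap of each configuration with smaller ones. Our rule for contested vertices is in the same spirit. Describing an overload by small witness sets is familiar from Harris and Srinivasan (2019). Sampling from both sides to obtain a perfect matching goes back to Walkup (1980). Coulson and Perarnau (2019) find conflict-free perfect matchings under a minimum degree condition, which our graphs of agents and centres need not satisfy.

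## 2 Preliminaries

**Rooted forests.** An *$(\alpha,\beta)$-forest* is a subgraph of $G$ consisting of at most $\alpha$ disjoint rooted trees of depth at most $\beta$. Breadth-first search from the centres shows that a set is $(\alpha,\beta)$-compact exactly when it is the vertex set of such a forest. Every vertex counts as its own ancestor and descendant. A subset of an $(\alpha,\beta)$-forest that is closed under taking ancestors is again $(\alpha,\beta)$-compact.

**Random bijections.** We use the following elementary estimate.

**Observation 2.1.** A uniformly random bijection between two $M$-element sets maps a given $a$-set to a set disjoint from a given $b$-set with probability at most $(1-b/M)^a\le e^{-ab/M}$.

**The local lemma.** Consider finitely many independent random variables and finitely many bad events, each determined by a specified non-empty set of variables. Suppose that numbers $x(E)\in(0,1)$ satisfy

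$$\Pr[E]\le x(E)\prod_{E'}(1-x(E'))$$

for every bad event $E$, where $E'$ ranges over the other bad events that share a variable with $E$. The Lovász local lemma says that some assignment avoids all bad events. Moser and Tardos (2010) analysed the procedure that repeatedly picks any occurring bad event and resamples its variables. They showed that it makes at most $\sum_E x(E)/(1-x(E))$ resamplings in expectation.

If $E$ is determined by $b$ variables, we call $2^b\Pr[E]$ the *charge* of $E$.

**Lemma 2.2.** *Suppose that for each variable, the bad events involving it have total charge at most $1/2$. Then some assignment avoids all bad events. The expected number of resamplings is at most the number of variables.*

*Proof.* Ignore events of probability zero, and let $x(E)$ be the charge of $E$. For each variable, the product of $1-x(E')$ over the events involving it is at least $1/2$. So the condition above holds. Moreover, $\sum_E x(E)/(1-x(E))\le2\sum_E x(E)$, which is at most the number of variables. ∎

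## 3 Preliminary Results and Observations

In this section we replace an agent's maximin bundles by a distribution over smaller objects.

A *piece* $P$ consists of an *owner* $i\in N$, an $(\alpha,\beta)$-forest of positive value to $i$, and an *anchor* $a(P)$. The anchor is either the root of the forest, which must then be a single tree, or a dummy object that belongs to this piece alone. We write $V(P)$ for the vertex set of the forest and call $v_i(V(P))$ the value of $P$. The *body* of $P$ is $V(P)\setminus\{a(P)\}$.

Let $Q\ge1$ be an integer. A probability distribution $\mu_i$ on the pieces owned by $i$ is *$Q$-spread* if

$$\mu_i(z\text{ is the anchor})+Q\cdot\mu_i(z\text{ is in the body})\le\frac1n\qquad\text{for every }z\in V(G). \tag{1}$$

A piece with a dummy anchor has a non-empty body. So under a $Q$-spread distribution, each dummy anchor has probability at most $1/(Qn)$.

**Lemma 3.1.** *If $\mathtt{mms}_i>0$, then for every integer $Q\ge1$, agent $i$ has a $Q$-spread distribution on pieces of value at least $\mathtt{mms}_i/(4Q)$.*

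*Proof.* Let $\tau=\mathtt{mms}_i/(4Q)$, and take $n$ disjoint compact sets of value at least $4Q\tau$. Inside each such set $S$ we find a list of $Q$ pieces of value at least $\tau$, such that a vertex in the body of one entry occurs in no other entry. The uniform distribution on all $Qn$ entries then satisfies (1).

If $S$ has a vertex of value at least $\tau$, we list $Q$ copies of the one-vertex piece anchored there. Otherwise, take an $(\alpha,\beta)$-forest with vertex set $S$. Notice that objects of value less than $\tau$ can be packed greedily into groups of value in $[\tau,2\tau)$, with a remainder of value less than $\tau$.

While some vertex has a subtree of value at least $\tau$, choose a deepest such vertex $z$. Pack the subtrees of its children into groups. Each group, together with $z$, forms a piece anchored at $z$. If no group is formed, we use the whole subtree of $z$ as one piece anchored at $z$. Then delete this subtree. If the step produces $k\ge1$ pieces, it deletes value less than $(2k+2)\tau\le4k\tau$.

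At the end, at most $\alpha$ trees remain, each of value less than $\tau$. Pack them into groups, and make each group a piece with a dummy anchor. If $k$ pieces were produced in total, then $4Q\tau\le v_i(S)<4k\tau+\tau$. Hence $k\ge Q$, and we keep $Q$ of the pieces. ∎

## 4 Limits of (Strongly) Compact Fair Division

### 4.1 The Guarantee Must Decay with the Radius

**Theorem 4.1.** *Let $\alpha\ge1$, $\beta\ge11$ and $d=\lfloor(\beta-1)/2\rfloor$. There is an instance with $2d$ agents, two distinct valuations and positive shares, in which every $(\alpha,\beta)$-compact allocation gives some agent at most a $(12\ln d)/d$ fraction of her share.*

Since $\rho(\alpha,\beta)\le1$, this gives the upper bound stated in Section 1.1.2 for all $\beta\ge2$. Let $\theta=(3\ln d)/d$. As $d\ge5$, we have $\theta<1$.

A *crossing gadget* has a cell of $M$ vertices for every $(x,y)\in\{1,\dots,d\}^2$. For each $y$, it has $M$ disjoint *horizontal* paths, each with one vertex in each of the cells $(1,y),\dots,(d,y)$, in this order. For each $x$, it likewise has $M$ disjoint *vertical* paths through $(x,1),\dots,(x,d)$. It has no other edges.

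**Lemma 4.2.** *For every $M$ there is a crossing gadget in which every family of at least $\theta dM$ horizontal paths shares a vertex with every family of at least $\theta dM$ vertical paths.*

*Proof.* In each cell, independently, pair the $M$ horizontal paths with the $M$ vertical paths by a uniformly random bijection. Let $k=\lceil\theta dM\rceil$. Fix $k$ horizontal paths, $a_y$ of them in row $y$, and $k$ vertical paths, $b_x$ of them in column $x$. By Observation 2.1, the two families are vertex-disjoint with probability at most

$$\prod_{x,y}e^{-a_yb_x/M}=e^{-k^2/M}\le d^{-3k}.$$

There are $\binom{dM}{k}^2\le(e/\theta)^{2k}\le d^{2k}$ such pairs of families. A union bound completes the proof. ∎

*Proof of Theorem 4.1.* Let $n=2d$. Choose a multiple $M$ of $n-1$ such that $\alpha4^{\beta+1}(n-1)/(dM)\le\theta$. Take two disjoint copies $\Gamma_1,\Gamma_2$ of the gadget from Lemma 4.2, and $n$ new vertices $h_0,\dots,h_{n-1}$, called *hubs*. Extend each horizontal and vertical path to a *route* as follows.

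- For a horizontal path, join $h_0$ to its first vertex by a new path of length $\beta-d$. Attach a new pendant vertex, its *tip*, to its last vertex.
- For a vertical path, join its first vertex by an edge to one of $h_1,\dots,h_{n-1}$. Each of these hubs receives $dM/(n-1)$ vertical paths from each gadget. Attach to the last vertex a new path of length $\beta-d$, whose far end is the *tip*.

Every route runs from a hub to a tip and has length exactly $\beta$.

There are $d$ agents of each type $j\in\{1,2\}$. An agent of type $j$ values each horizontal tip of $\Gamma_j$ at $1/(dM)$, each vertical tip of $\Gamma_{3-j}$ at $(n-1)/(dM)$, and all other vertices at 0. Grouping the routes to her valuable tips by their hubs gives $n$ disjoint $(1,\beta)$-compact sets of value 1. So every share is at least 1.

**Claim 4.3.** *Consider a path of length at most $\beta$ from a hub to a tip that contains no other hub. If it starts at $h_0$ or ends at a vertical tip, then it is a route.*

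*Proof.* The path enters one gadget along the initial part of a route and leaves it along the final part of a route. It cannot run from $h_0$ to a vertical tip, because $2(\beta-d)>\beta$. So the two parts are both horizontal or both vertical, and their total length is $\beta-d+1$. At most $d-1$ edges remain to change the corresponding coordinate from 1 to $d$. These edges must all be horizontal, or all vertical, respectively. Hence they form one of the paths of the gadget. ∎

Consider an $(\alpha,\beta)$-compact allocation. For each allocated tip, fix a path of length at most $\beta$ that reaches it from a centre, inside its bundle. Call the tip *local* if this path has no hub. The graph without the hubs has maximum degree at most 4. So a bundle has at most $\alpha4^{\beta+1}$ local tips, and their total value is at most $\theta$.

Suppose that every agent receives more than $4\theta$. Then every bundle has a non-local tip and hence a hub. So every bundle has exactly one hub. By symmetry, assume that the holder of $h_0$ has type 1. By Claim 4.3, her non-local tips are horizontal and she holds their entire routes. She therefore holds more than $\theta dM$ horizontal paths of $\Gamma_1$. By Lemma 4.2, fewer than $\theta dM$ vertical paths of $\Gamma_1$ avoid her bundle.

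Now add up the values of the $d$ agents of type 2. Local tips contribute at most $d\theta$, and horizontal tips at most 1. By Claim 4.3, a non-local vertical tip comes with its entire route, so these tips contribute at most $\theta(n-1)$. The total is at most $3d\theta+1\le4d\theta$, a contradiction. ∎

### 4.2 Strongly Compact Allocations Admit No Guarantee

**Theorem 4.4.** *For all $\alpha\ge1$, $\beta\ge2$ and $\delta\in(0,1)$, there is a two-agent instance in which no strongly $(\alpha,\beta)$-compact allocation gives both agents a $\delta$ fraction of their strong shares.*

*Proof.* Let $\ell\in\{2,3\}$ have the same parity as $\beta$. Take disjoint sets $A$ and $B$ of $2M$ *terminals* each, and split each of them into two halves of size $M$. Let $E_A$ be the set of pairs that lie within a half of $A$, and define $E_B$ similarly.

Let $k=\lceil\delta M/\alpha\rceil$. For large $M$, we have $k\ge2$, and there is a bijection $\phi:E_A\to E_B$ with the following property:

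(∗) If $A'$ is a $k$-subset of a half of $A$ and $B'$ is a $k$-subset of a half of $B$, then $\phi$ maps some pair in $A'$ to a pair in $B'$.

Indeed, by Observation 2.1, a random bijection fails with probability at most $2^{4M}\exp(-\binom k2^2/M^2)$, which tends to 0.

For each pair $aa'\in E_A$ with $\phi(aa')=bb'$, add a *connector*.

- If $\ell=2$, the connector is one vertex adjacent to $a,a',b,b'$. We make all connectors pairwise adjacent.
- If $\ell=3$, the connector is an edge $xx'$, with $x$ adjacent to $a,b$ and $x'$ adjacent to $a',b'$. We also add two vertices $u_1,u_2$ adjacent to all vertices of all connectors.

Attach to each terminal a path of length $(\beta-\ell)/2$, possibly zero, and call its far end a tip. Agent 1 values each tip of $A$ at $1/M$, and agent 2 values each tip of $B$ at $1/M$. All other values are 0.

Take a half of $A$ or $B$, the connectors of its pairs, and one of $u_1,u_2$ if $\ell=3$. This set induces a graph of diameter at most $\ell$. With the attached paths, the diameter is at most $\beta$. Each agent thus has two disjoint strongly compact sets of value 1, so both strong shares are at least 1.

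Suppose that agent 1 receives a strongly compact bundle of value at least $\delta$. It contains $k$ tips of $A$ that are pairwise within distance $\beta$ inside the bundle. Their terminals are pairwise within distance $\ell$ inside the bundle. But a path of length at most $\ell$ between two terminals of $A$ must run through the connector of that pair. Hence these $k$ terminals lie in one half, and the bundle contains the connectors of all their pairs. The same holds for agent 2 and $B$. By (∗), the two bundles intersect. ∎

## 5 Approximately Maximin Fair Division of Arbitrary Graphs

We now prove our main theorem.

**Theorem 5.1.** *There is an absolute constant $c_1>0$ such that for all $\alpha,\beta\ge1$, every instance has an $(\alpha,\beta)$-compact allocation $\pi$ with $v_i(\pi(i))\ge(c_1/\beta)\,\mathtt{mms}_i$ for all $i\in N$.*

A strongly $(\alpha,\beta)$-compact set is $(\alpha,\beta)$-compact, and an $(\alpha,\beta)$-compact set is strongly $(\alpha,2\beta)$-compact. So the theorem has the following consequence.

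**Corollary 5.2.** *For all $\alpha,\beta\ge1$, every instance has a strongly $(\alpha,2\beta)$-compact allocation that gives each agent a $c_1/\beta$ fraction of her strong share for the parameters $(\alpha,\beta)$.*

We fix four absolute constants. Choose integers $K\ge3$ and $t\ge10$ with

$$32(eK)^2\left(\tfrac{126}{127}\right)^{K-3}\le\tfrac1{30}\qquad\text{and}\qquad 8^{-t}\le\tfrac1{8K},$$

and let $\varepsilon=2^{-t}/(32K)$ and $C=2580K/\varepsilon$. For the rest of the paper, $Q=C(\beta+1)$.

**Lemma 5.3.** *Suppose that each agent $i$ has a $Q$-spread distribution $\mu_i$ on pieces of value at least $\tau_i$. Then there is an $(\alpha,\beta)$-compact allocation $\pi$ with $v_i(\pi(i))\ge\tau_i/2$ for all $i$. If the distributions are given explicitly with rational probabilities, it can be found in expected polynomial time.*

*Proof of Theorem 5.1.* Agents with share 0 receive nothing and are removed. Decreasing $n$ only weakens (1). Lemmas 3.1 and 5.3 then give each remaining agent at least $\mathtt{mms}_i/(8Q)\ge\mathtt{mms}_i/(16C\beta)$. ∎

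**Outline of the proof of Lemma 5.3.** We draw $2Kn$ random pieces (Section 5.1). One family of bad events ensures that $n$ of them have distinct owners and distinct anchors (Section 5.2). A second family ensures that every drawn piece has little overlap with the others (Section 5.3). We avoid both families at once and then settle the contested vertices (Section 5.4).

### 5.1 Drawing the Pieces

Let $\mu=\sum_i\mu_i$, a measure of total mass $n$. Let

$$Y=\{z\in V(G):\mu(z\text{ is the anchor})\ge128/Q\}.$$

A piece is *clean* if its body avoids $Y$. Since $|Y|\le Qn/128$, condition (1) shows that each $\mu_i$ puts mass at most $1/128$ on pieces that are not clean. Let $\nu_i$ be the restriction of $\mu_i$ to the clean pieces, without renormalising, and let $\nu=\sum_i\nu_i$.

Let $Z$ be the set of anchors of $\nu$-mass at least $1/16$. If there are more than $n$ such anchors, we keep only $n$ of them. Dummy anchors have mass at most $1/Q$, so $Z\subseteq V(G)$. Put $f=n-|Z|$.

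The anchors in $Z$ will draw pieces for themselves. The next lemma provides a distribution that stands in for the $f$ missing anchors. We say that a set $W$ of agents and anchors *covers* a piece if it contains its owner or its anchor.

**Lemma 5.4.** *If $f\ge1$, there is a probability distribution $\sigma$ on clean pieces with anchors outside $Z$ such that*

*(a) $\sigma(P)\le2\nu(P)/f$ for every piece $P$, and*

*(b) every set $W$ of size at most $2f$ that contains at most $n/64$ agents covers a piece drawn from $\sigma$ with probability at most $1/2$.*

*Proof.* Let $q_i=\mu_i(\text{the anchor is not in }Z)$ and $q=\sum_iq_i$. By (1), $q_i\ge f/n$. Summing (1) over $z\in Z$ gives

$$(1-q_i)+Q\cdot\mu_i(\text{the body meets }Z)\le1 .$$

So under $\mu_i$ the body meets $Z$ with probability at most $q_i/Q\le q_i/4$. Also $|Y\setminus Z|\le qQ/128$, so the body meets $Y\setminus Z$ with probability at most $q/(128n)$. Therefore

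$$r_i:=\nu_i(\text{the anchor is not in }Z)\ \ge\ \frac34q_i-\frac q{128n}.$$

If $q\le32f$, then $r_i\ge f/(2n)$ for all $i$. In this case, set $\sigma(P)=\nu(P)/(nr_i)$ for each piece $P$ with owner $i$ and anchor outside $Z$. Every agent is then the owner with probability $1/n$.

If $q>32f$, then $r:=\sum_ir_i\ge q/2>16f$. In this case, set $\sigma(P)=\nu(P)/r$ for each piece with anchor outside $Z$. Every agent is then the owner with probability at most $1/(16f)$.

In both cases (a) holds. Since $f\ge1$, every anchor outside $Z$ has $\nu$-mass less than $1/16$, and hence probability at most $1/(8f)$ under $\sigma$. So the probability in (b) is at most $1/64+2f/(8f)\le1/2$. ∎

A *batch* consists of $K$ independent draws from one distribution. We use the following $2n$ independent batches. They are the variables in our application of Lemma 2.2.

- Each agent $i$ has a batch drawn from $\nu_i$, normalised.
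- Each $z\in Z$ has a batch drawn from $\nu$ restricted to the pieces with anchor $z$, normalised.
- There are $f$ *spare* batches drawn from $\sigma$.

Adding up the contributions of the three kinds, we get, for every piece $P$,

$$\mathbb E[\text{number of draws equal to }P]\le(2+16+2)K\nu(P)=20K\nu(P). \tag{2}$$

### 5.2 Matching Agents to Anchors

We define three kinds of *covering events*.

- **(A)** For each non-empty $I\subseteq N$ with $|I|\le63n/64$: some set of at most $|I|$ anchors covers all draws in the batches of $I$.
- **(B)** For each non-empty $S\subseteq Z$ with $|S|\le n/64$: some set of at most $2|S|$ agents covers all draws in the batches of $S$.
- **(C)** If $f\ge1$: some set $W$ as in Lemma 5.4(b) covers all draws in the spare batches.

**Lemma 5.5.** *Given the draws, we can find in polynomial time either $n$ draws with distinct owners and distinct anchors, or a covering event that occurs.*

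*Proof.* View each draw as an edge between its owner and its anchor. If this bipartite multigraph has no matching of size $n$, König's theorem provides a set $J$ of agents and a set $U$ of anchors that together cover all draws, with $|J|+|U|\le n-1$.

Suppose that $|J|\ge n/64$, and let $I=N\setminus J$. The draws in the batches of $I$ are covered by $U$, and $|U|<|I|$. So event (A) occurs for $I$.

Now suppose that $|J|<n/64$, and let $g=|Z\setminus U|$. Then $|U\cap Z|=n-f-g$, and so

$$|J|+|U\setminus Z|\le f+g-1 .$$

If $g\le f$, then $f\ge1$. The set $J\cup(U\setminus Z)$ has size less than $2f$ and covers the spare batches, so (C) occurs.

If $g>f$, then the batches of the non-empty set $Z\setminus U$ are covered by $J$, and $1\le|J|\le2g$. So (B) occurs for any $S\subseteq Z\setminus U$ of size $\min\{g,|J|\}$. ∎

**Lemma 5.6.** *For each batch, the covering events involving it have total charge at most $1/4$.*

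*Proof.* Each covering event concerns some number $s$ of batches. It says that their $Ks$ draws are covered by a member of a family $\mathcal W$ that is closed under subsets and whose members have size at most $2s$. Suppose that every fixed member of $\mathcal W$ covers each of these draws with probability at most $p$. We claim that the event has probability at most

$$\left((eK)^2p^{K-2}\right)^s. \tag{3}$$

A minimal cover consists of owners and anchors of the draws. So it can be described by selecting at most $2s$ of the $2Ks$ expressions "the owner of draw $u$" and "the anchor of draw $u$". There are at most $(eK)^{2s}$ selections. Fix one, and reveal the draws that it mentions. If the resulting set is in $\mathcal W$, it covers all the other draws with probability at most $p^{(K-2)s}$. This proves (3).

In (A), a given anchor appears in a draw with probability at most $128/(127n)$, and $s\le63n/64$. In (B), a given agent owns a draw with probability at most $16/n$, and $s\le n/64$. In both cases we may take $p=\min\{126/127,\ 32s/n\}$. By the choice of $K$, the bound (3) is then at most $(s/(30n))^s$. So the total charge at the batch of an agent or an anchor is at most

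$$\sum_{s\ge1}\binom ns\left(\frac{2s}{30n}\right)^s\le\sum_{s\ge1}\left(\frac e{15}\right)^s<\frac14 .$$

A spare batch is involved only in (C). By Lemma 5.4(b) we may take $p=1/2$, so this event has charge at most $(2/30)^f<1/4$. ∎

### 5.3 Bounding the Overlaps

Let $P$ be a piece with owner $i$. Its *stake* in a vertex $z\in V(P)$ is

$$\omega_P(z)=\frac{v_i(\text{the descendants of }z\text{ in }P)}{v_i(V(P))}.$$

Every vertex has at most $\beta+1$ ancestors, so $\sum_z\omega_P(z)\le\beta+1$. The *overlap* of two pieces is

$$w(P,P')=\min\Big\{1,\ \sum_z\min\{\omega_P(z),\omega_{P'}(z)\}\Big\},$$

where $z$ ranges over their common vertices, except a vertex that is the anchor of both. Notice that $w$ is symmetric.

An *outcome* is a pair $o=(u,P)$, where $u$ is a draw and $P$ is a piece that $u$ takes with positive probability. We denote this probability by $p(o)$, and we say that $o$ occurs if $u$ takes $P$. For outcomes of different draws, $w(o,o')$ is the overlap of their pieces. For outcomes of the same draw, it is 0.

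**Lemma 5.7.** *Every outcome $o$ satisfies $\sum_{o'}p(o')\,w(o,o')\le\varepsilon$.*

*Proof.* Let $P$ be the piece of $o$, and fix $z\in V(P)$. The vertex $z$ can contribute to $w(P,P')$ in two ways. It may be in the body of $P'$, and by (1) these pieces $P'$ have total $\nu$-mass at most $1/Q$. Or it may be the anchor of $P'$ and lie in the body of $P$. As $P$ is clean, we then have $z\notin Y$, so these pieces have total mass at most $128/Q$. By (2), the sum in the lemma is at most

$$20K\cdot\frac{129}Q\sum_z\omega_P(z)\le\frac{2580K(\beta+1)}Q=\varepsilon.\qquad∎$$

We group the overlaps by size. For an integer $s\ge1$, let

$$L_s(o)=\{o':2^{-s}<w(o,o')\le2^{1-s}\},\qquad\lambda_s(o)=\sum_{o'\in L_s(o)}p(o').$$

By symmetry, $o'\in L_s(o)$ if and only if $o\in L_s(o')$. By Lemma 5.7,

$$\sum_{s\ge1}2^{-s}\lambda_s(o)\le\varepsilon. \tag{4}$$

For each $o$ and each $s>t$, pack $L_s(o)$ greedily into *blocks*, so that the probabilities in each block sum to at most $s$. In every block but the last, they sum to more than $s-1\ge s/2$. So the number of blocks is at most $1+2\lambda_s(o)/s$, which by (4) is at most $2^s$.

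We define two kinds of *overlap events*.

- **(D)** For each $o$, each $s\le t$ and each $o'\in L_s(o)$: both $o$ and $o'$ occur. We include each unordered pair once.
- **(E)** For each $o$, each $s>t$ and each set $R$ of $8s$ outcomes of distinct draws within one block of $L_s(o)$: the outcome $o$ and all outcomes in $R$ occur.

**Lemma 5.8.** *If no overlap event occurs, then the overlaps of any one draw with all the other draws sum to less than $1/2$.*

*Proof.* Let $o$ be the outcome of the draw. For $s\le t$, no member of $L_s(o)$ occurs. For $s>t$, fewer than $8s$ members of each block occur. By (4), the sum is at most

$$\sum_{s>t}2^{1-s}\cdot8s\left(1+\frac{2\lambda_s(o)}s\right)\le16(t+2)2^{-t}+32\varepsilon<\frac12 .\qquad∎$$

**Lemma 5.9.** *For each batch, the overlap events involving it have total charge at most $1/4$.*

*Proof.* It suffices to show that the events involving a fixed draw $u$ have total charge at most $1/(4K)$. An event that involves $b$ draws involves at most $b$ batches. Recall also that the probabilities of the outcomes of $u$ sum to 1.

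By (4), the events of kind (D) contribute at most $4\cdot2^t\varepsilon=1/(8K)$.

For kind (E), fix $s>t$. Within one block, the sum of $\prod_{o'\in R}p(o')$ over all $r$-element sets $R$ is at most $s^r/r!$. We will use the estimate

$$\frac{(2s)^{8s}}{(8s)!}\le\left(\frac e4\right)^{8s}\le16^{-s}.$$

Suppose first that $o$ is an outcome of $u$. As $L_s(o)$ has at most $2^s$ blocks, these events contribute at most

$$2^s\cdot2^{8s+1}\frac{s^{8s}}{(8s)!}\le2\cdot8^{-s}.$$

Suppose next that $R$ contains an outcome $o'$ of $u$. By symmetry, $o\in L_s(o')$. So for each $o'$, the probabilities of the possible outcomes $o$ sum to $\lambda_s(o')\le\varepsilon2^s$. The pair $o,o'$ determines the block, from which $8s-1$ further outcomes are chosen. These events therefore contribute at most

$$\varepsilon2^s\cdot2^{8s+1}\frac{s^{8s-1}}{(8s-1)!}\le16\varepsilon\cdot8^{-s}\le8^{-s}.$$

Altogether, kind (E) contributes at most $3\sum_{s>t}8^{-s}\le8^{-t}\le1/(8K)$. ∎

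### 5.4 Constructing the Allocation

*Proof of Lemma 5.3.* By Lemmas 2.2, 5.6 and 5.9, the draws can be chosen so that no covering event and no overlap event occurs. Lemma 5.5 gives one drawn piece $P_i$ for each agent $i$, with distinct anchors. By Lemma 5.8,

$$\sum_{j\ne i}w(P_i,P_j)<\frac12\qquad\text{for every }i.$$

In particular, none of these overlaps is truncated at 1. Since the anchors are distinct, every common vertex of $P_i$ and $P_j$ is counted in $w(P_i,P_j)$.

For each vertex $z$ of the chosen pieces, consider the agents $i$ with $z\in V(P_i)$. One with the largest stake $\omega_{P_i}(z)$ *wins* $z$, and the others *lose* it. Let $\pi(i)$ consist of the vertices of $P_i$ all of whose ancestors in $P_i$ are won by $i$. These sets are disjoint. Each is closed under ancestors in its piece, and so is $(\alpha,\beta)$-compact.

If $i$ loses $z$ to $j$, then $\omega_{P_i}(z)=\min\{\omega_{P_i}(z),\omega_{P_j}(z)\}$. Hence

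$$\frac{v_i(V(P_i)\setminus\pi(i))}{v_i(V(P_i))}\le\sum_{z\text{ lost by }i}\omega_{P_i}(z)\le\sum_{j\ne i}w(P_i,P_j)<\frac12 .$$

Thus $v_i(\pi(i))\ge\tau_i/2$.

To find the allocation, we run the resampling procedure. An occurring overlap event can be found in polynomial time by inspecting pairs of draws and counting the occurring outcomes in each block. If there is none, Lemma 5.5 either finds a covering event to resample or finds the matching, in which case we stop. By Lemma 2.2, the expected number of resamplings is at most $2n$. ∎

## 6 Computing the Allocation in Polynomial Time

Lemma 3.1 starts from maximin bundles, which are NP-hard to find. We avoid them at the cost of one more factor of order $\beta$.

**Theorem 6.1.** *There is an absolute constant $c_3>0$ such that for all fixed $\alpha,\beta\ge1$, a randomised algorithm always returns an $(\alpha,\beta)$-compact allocation with $v_i(\pi(i))\ge(c_3/\beta^2)\,\mathtt{mms}_i$ for all $i$. Its expected running time is polynomial in the input size, with valuations encoded in binary.*

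We combine the recursive greedy method (Charikar et al., 1999; Chekuri and Pál, 2005) with the ellipsoid method, used as in Carr and Vempala (2002). An agent has a positive share exactly when she values at least $n$ vertices positively. We give nothing to the other agents, and we fix an agent $i$ with a positive share.

An *unfolded tree* is a rooted tree whose nodes are labelled by vertices of $G$, with adjacent nodes receiving adjacent vertices. Labels may repeat. Given positive integer costs $c$ on $V(G)$, the cost of an unfolded tree is the sum of the costs of the labels of its non-root nodes. Its *gain* over a set $X$ is the value to agent $i$ of the set of its labels outside $X$.

**Lemma 6.2.** *There is a procedure $\mathrm{Grow}(z,d,B,X)$, for integers $0\le d\le\beta$ and $B\ge0$, that returns an unfolded tree with root label $z$, depth at most $d$ and cost at most $(1+1/\beta)^dB$. Its gain over $X$ is at least $1/(d+1)$ times that of every unfolded tree with root label $z$, depth at most $d$ and cost at most $B$. For fixed $\beta$, it runs in time polynomial in $B$ and the input size.*

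*Proof.* For $d=0$, return the root alone. Let $d\ge1$. A *request* of *size* $b$ is a pair $(u,b)$, where $u$ is a neighbour of $z$ and $b$ is an integer with $c(u)\le b\le B$. To execute it, attach $\mathrm{Grow}(u,d-1,b-c(u),X')$ to the root, where $X'$ consists of $X$ and all labels used so far. This adds cost at most $(1+1/\beta)^{d-1}b$.

Try every list of at most $\beta$ requests of total size at most $B$. Start from the root and execute the listed requests. Let $B'$ be $B$ minus their total size. Then repeatedly execute a request that has the largest gain per unit of size among those of size at most $B/\beta$. Stop when these greedy steps have total size at least $B'$, or if there is no such request. Return the best tree found over all lists.

The total size of the executed requests is at most $(1+1/\beta)B$, which gives the cost bound. Each call makes polynomially many recursive calls, and the recursion has depth at most $\beta$.

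Let $T^*$ be an optimal tree of cost at most $B$, with gain $g^*$. Let $T_1,T_2,\dots$ be the label sets of the subtrees at the children of its root. Let $b_j$ be the cost of the $j$th subtree, including its top node. Consider the list of requests that corresponds to the subtrees with $b_j>B/\beta$. Let $g$ be the gain of the resulting tree, and let $A$ consist of its labels together with $X$.

By induction, the request for a listed subtree gains at least $v_i(T_j\setminus A)/d$. The unlisted subtrees have total cost at most $B'$, and every greedy step gains at least $v_i(T_j\setminus A)/(d\,b_j)$ per unit of size, for each unlisted $j$. So the greedy steps together gain at least $\sum_{j\text{ unlisted}}v_i(T_j\setminus A)/d$. It follows that

$$g\ge\frac1d\sum_jv_i(T_j\setminus A)\ge\frac{g^*-g}d,$$

and hence $g\ge g^*/(d+1)$. ∎

For prices $y\in\mathbb Q_{\ge0}^{V(G)}$, extended additively to sets, define

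$$\mathrm{price}_y(P)=y(a(P))+Q\cdot y(\text{the body of }P),$$

where dummy anchors have price 0. Let $\tau_i=\mathtt{mms}_i/(24Q(\beta+2))$.

**Lemma 6.3.** *For fixed $\alpha$ and $\beta$, given $y$, we can find in polynomial time a piece $P$ owned by $i$ with value at least $\tau_i$ and $\mathrm{price}_y(P)\le y(V(G))/n$.*

*Proof.* Apply Lemma 3.1 with $6Q$ in place of $Q$. By averaging, some piece $P^*$ of value at least $(\beta+2)\tau_i$ satisfies

$$y(a(P^*))+6Q\cdot y(\text{the body of }P^*)\le y(V(G))/n .$$

We try each vertex, and a dummy, as the anchor $z$. Put $R=(y(V(G))/n-y(z))/(6Q)$, and skip $z$ if $R<0$. If $R>0$, let $c(u)=1+\lfloor m\,y(u)/R\rfloor$. If $R=0$, let $c(u)=1$ when $y(u)=0$ and $c(u)=6m$ otherwise. For the correct $z$, the body of $P^*$ has cost at most $2m$. Conversely, every set $S$ of cost less than $6m$ has $y(S)\le6R$.

If $z$ is a vertex, call $\mathrm{Grow}(z,\beta,2m,\emptyset)$. If $z$ is a dummy, try every list of at most $\alpha$ pairs $(u,b)$, with $u\in V(G)$ and integers $b\ge c(u)$ that sum to at most $2m$. For the pairs in turn, call $\mathrm{Grow}(u,\beta,b-c(u),X)$, where $X$ is the set of labels used so far.

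In the first case, the correct $z$ yields value at least $v_i(V(P^*))/(\beta+1)$. In the second case, the list that describes the trees of $P^*$ yields a value $g$ with $g\ge(v_i(V(P^*))-g)/(\beta+1)$, as in the proof of Lemma 6.2. Either way, the value is at least $\tau_i$.

Breadth-first search from the root labels turns each resulting label set of positive value into a piece, anchored at $z$ or at its own dummy. Its body has cost at most $2em<6m$. So its price is at most $y(z)+6QR=y(V(G))/n$. We return the most valuable of these pieces, which does not require knowing $\tau_i$. ∎

*Proof of Theorem 6.1.* Consider the following linear system in $y$:

$$y\ge0,\qquad\mathrm{price}_y(P)\ge1+y(V(G))/n\quad\text{for every piece }P\text{ of }i\text{ with value at least }\tau_i .$$

For every $y\ge0$, Lemma 6.3 finds a violated inequality. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a polynomial-size family $\mathcal P$ of these pieces whose inequalities already have no solution $y\ge0$.

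Some distribution on $\mathcal P$ satisfies (1). Otherwise, Farkas' lemma would give $y\ge0$ with $\mathrm{price}_y(P)>y(V(G))/n$ for all $P\in\mathcal P$, and a multiple of $y$ would be a solution. We find such a distribution by linear programming.

We do this for every agent with a positive share and apply Lemma 5.3. Each agent receives at least $\mathtt{mms}_i/(48Q(\beta+2))$, and $Q=C(\beta+1)$. ∎

## 7 Discussion

Under additive valuations, the fraction of the compact maximin share that can always be guaranteed is governed by the radius. It lies between $\Omega(1/\beta)$ and $O(\log\beta/\beta)$, whatever the number of centres. Bounding pairwise distances leads to a very different answer: for $\beta\ge2$, the guaranteed fraction is zero.

Several questions remain. The first is whether the logarithm in the upper bound is necessary, and whether $\Omega(1/\beta)$ can be reached in polynomial time. The second concerns small radii, where our constants are far from practical and the value of $\rho(1,1)$ would already be of interest.

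Finally, the proof of Theorem 4.1 uses routes of length exactly $\beta$ that cross in a random pattern. Does an absolute constant become possible if the allocation may use radius $2\beta$ while the shares are defined with radius $\beta$? Is it possible with the exact radius on planar graphs?
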